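# A SHORT PROOF OF THE SUBDIFFERENTIAL FORMULA FOR DIRECTIONAL MINIMAL TIME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimal time function with a single nonzero direction and a closed target in a real normed space. Nguyen and Qin computed its Fréchet subdifferential at every point of its domain outside the target, with no calmness assumption. We give a short proof of their theorem from the definitions. It uses neither a distinction of cases nor a calmness estimate. The Hölder version follows as a corollary.

**Keywords.** Directional minimal time function; Fréchet subdifferential; Fréchet normal cone; Hölder subdifferential; Lower calmness.

## 1. Introduction

Fix a real normed space $X$, a nonempty closed set $\Omega\subset X$ and a vector $v\neq0$. The time needed to reach the *target* $\Omega$ from $x$ under the *dynamics* $F=\{v\}$ is

$$T(x):=\inf\{t\ge 0: x+tv\in\Omega\},\qquad x\in X. \tag{1.1}$$

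One calls $T$ a *directional minimal time function*. If $\bar x\notin\Omega$ and $T(\bar x)<\infty$, then the ray from $\bar x$ in the direction $v$ first meets $\Omega$ at $\bar\omega=\bar x+T(\bar x)v$. At such a point $\bar x$,

$$\widehat\partial T(\bar x)=\{x^*\in X^*:\langle x^*,v\rangle=-1\}\cap\widehat N(\bar\omega;\Omega). \tag{1.2}$$

Nam and Zălinescu [6, Theorem 3.16] obtained this equality when $T$ is lower calm at $\bar x$, that is, when $T(x)-T(\bar x)\ge\ell\|x-\bar x\|$ near $\bar x$ for some $\ell\in\mathbb R$. Nguyen and Qin [7, Theorem 3.6] removed that assumption. They also expressed $\widehat\partial T(\bar x)$ through normals to the sublevel sets of $T$ at each point of the segment $[\bar x,\bar\omega]$, and showed that $\widehat\partial T$ is constant on $[\bar x,\bar\omega)$. The expression at the endpoint $\bar x$ is a special case of a formula for closed bounded convex dynamics; see Jiang and He [1], Sun and He [8], and Nam and Cuong [4]. For the related scalarization function on $\mathbb R^n$, where $t$ ranges over all of $\mathbb R$, see [5].

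The only earlier proof of the full theorem that we know is the one in [7]. There, one inclusion is deduced from the formula for convex dynamics through several intermediate propositions. For the other, the authors choose a chain of small constants and separate three cases according to the sign of $T(x)-T(\bar x)$. In each case this difference is bounded in absolute value by a multiple of $\|x-\bar x\|$. In the negative case, this means recovering a lower calmness estimate by an absorption argument. The proof of [4, Theorem 5.2] also passes through such an estimate.

In this note, we prove the whole of [7, Theorem 3.6] without these steps. The idea is to measure everything against the *amount by which $T$ falls below the candidate affine minorant*, rather than against $\|x-\bar x\|$. If the subgradient inequality fails, this amount is at least a fixed multiple of $\|x-\bar x\|$. One application of the triangle inequality then shows that the normal inequality fails too. Section 2 contains the definitions, and Section 3 contains the proofs, which do not rely on any of the cited results.

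## 2. Notations and Definitions

The terminology is that of [2, 6]. We write $X^*$ for the dual of $X$ and $\langle\cdot,\cdot\rangle$ for the pairing.

For $\bar x\in C\subset X$, the *Fréchet normal cone* $\widehat N(\bar x;C)$ consists of all $x^*\in X^*$ such that, for every $\varepsilon>0$,

$$\langle x^*,x-\bar x\rangle\le\varepsilon\|x-\bar x\|\quad\text{for all }x\in C\text{ near }\bar x. \tag{2.1}$$

This cone depends only on the set $C-\bar x$, and it can only shrink when that set grows.

For $f:X\to(-\infty,\infty]$ finite at $\bar x$, the *Fréchet subdifferential* $\widehat\partial f(\bar x)$ consists of all $x^*\in X^*$ such that, for every $\varepsilon>0$,

$$f(\bar x)+\langle x^*,h\rangle-f(\bar x+h)\le\varepsilon\|h\|\quad\text{for all }h\text{ near }0. \tag{2.2}$$

Given $s>0$, the *$s$-Hölder normal cone* $N_s(\bar x;C)$ and the *$s$-Hölder subdifferential* $\partial_sf(\bar x)$ are defined by requiring (2.1) and (2.2), respectively, with $\sigma\|\cdot\|^{1+s}$ for some $\sigma>0$ in place of $\varepsilon\|\cdot\|$. They are contained in their Fréchet counterparts.

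Since $\Omega$ is closed, the infimum in (1.1) is attained whenever it is finite. Hence

$$\Omega_t:=\{x\in X:T(x)\le t\}=\Omega-[0,t]v,\qquad t\ge0. \tag{2.3}$$

Finally, put

$$H:=\{x^*\in X^*:\langle x^*,v\rangle=-1\}.$$

In terms of the support function of $F=\{v\}$, this is the set $\{x^*:\sigma_F(-x^*)=1\}$ of [7].

## 3. Main results

For a point $\bar x\notin\Omega$ with $r:=T(\bar x)<\infty$, we have $r>0$ by (2.3), and we write

$$\bar\omega:=\bar x+rv\in\Omega,\qquad x_\alpha:=\alpha\bar x+(1-\alpha)\bar\omega=\bar\omega-r\alpha v,\quad\alpha\in[0,1].$$

We begin with the easy inclusions.

**Proposition 3.1.** *Let $\Omega$ be closed, $v\ne0$, and $\bar x\notin\Omega$ with $r=T(\bar x)<\infty$. Then, for every $\alpha\in[0,1]$,*

$$\widehat\partial T(\bar x)\subset H\cap\widehat N(x_\alpha;\Omega_{r\alpha})\subset H\cap\widehat N(\bar\omega;\Omega).$$

*Proof.* By (2.3), the sets $\Omega_{r\alpha}-x_\alpha=\Omega-\bar\omega+[0,r\alpha]v$ contain $0$ and grow with $\alpha$. Therefore

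$$\widehat N(\bar x;\Omega_r)\subset\widehat N(x_\alpha;\Omega_{r\alpha})\subset\widehat N(\bar\omega;\Omega).$$

Let $x^*\in\widehat\partial T(\bar x)$. Since $T\le T(\bar x)$ on $\Omega_r$, (2.2) gives $x^*\in\widehat N(\bar x;\Omega_r)$. Since $T(\bar x+tv)\le r-t$ for $|t|\le r$, it also gives $t(1+\langle x^*,v\rangle)\le o(|t|)$ as $t\to0$. Taking both signs of $t$ shows that $x^*\in H$. □

We now prove the theorem of Nguyen and Qin.

**Theorem 3.1** ([7, Theorem 3.6]). *Let $\Omega$ be a nonempty closed subset of a real normed space, $v\neq0$, and $\bar x\notin\Omega$ with $r=T(\bar x)<\infty$. Then*

$$\widehat\partial T(\bar x)=H\cap\widehat N(x_\alpha;\Omega_{r\alpha})\quad\text{for all }\alpha\in[0,1], \tag{3.1}$$

*and*

$$\widehat\partial T(\bar x)=\widehat\partial T(x_\alpha)\quad\text{for all }\alpha\in(0,1]. \tag{3.2}$$

*Proof.* Let $x^*\in H\setminus\widehat\partial T(\bar x)$. By Proposition 3.1, (3.1) will follow if we show that $x^*\notin\widehat N(\bar\omega;\Omega)$. As (2.2) fails, there are $\varepsilon>0$ and $h_k\to0$ such that, with $t_k:=T(\bar x+h_k)$,

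$$e_k:=r+\langle x^*,h_k\rangle-t_k>\varepsilon\|h_k\|.$$

In particular $0\le t_k<r+\langle x^*,h_k\rangle$, so we may pass to a subsequence with $t_k\to t\in[0,r]$. The points $\omega_k:=\bar x+h_k+t_kv$ lie in the closed set $\Omega$, and hence so does their limit $\bar x+tv$. The minimality of $r$ forces $t=r$, so $\omega_k\to\bar\omega$.

By the definition of $e_k$,

$$\omega_k-\bar\omega=h_k+\langle x^*,h_k\rangle v-e_kv. \tag{3.3}$$

Since $\langle x^*,v\rangle=-1$ and $\|h_k\|<e_k/\varepsilon$, this yields

$$\langle x^*,\omega_k-\bar\omega\rangle=e_k>0,\qquad\|\omega_k-\bar\omega\|\le\Big(\frac{1+\|x^*\|\|v\|}{\varepsilon}+\|v\|\Big)e_k .$$

Thus the quotients $\langle x^*,\omega_k-\bar\omega\rangle/\|\omega_k-\bar\omega\|$ are bounded below by a positive constant, and $x^*\notin\widehat N(\bar\omega;\Omega)$. This proves (3.1).

For $\alpha\in(0,1]$, the point $x_\alpha$ lies on the segment $[\bar x,\bar\omega)$, which misses $\Omega$. So $x_\alpha\notin\Omega$, and the ray from $x_\alpha$ also first meets $\Omega$ at $\bar\omega$. Applying (3.1) with parameter $0$ at $\bar x$ and at $x_\alpha$, we find that both sides of (3.2) equal $H\cap\widehat N(\bar\omega;\Omega)$. □

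**Remark 3.1.** Several ingredients above are known. Formula (2.3) and the test in the directions $\pm v$ appear in [6]. The nesting of the normal cones is a set-theoretic form of the translation argument in [7, Proposition 3.7]; see also [3, Proposition 4.4]. The identity $\langle x^*,\omega_k-\bar\omega\rangle=e_k$ is [7, (3.17)], and the subsequence argument amounts to the lower semicontinuity of $T$. The reverse inclusion is also akin to the classical passage from normals to a graph to subgradients; cf. [2, Section 1.3].

The simplification comes from using (3.3) to bound $\|\omega_k-\bar\omega\|$ by a multiple of $e_k$. This bound holds whatever the sign of $t_k-r$, and however large $|t_k-r|/\|h_k\|$ may be.

The convergence $\omega_k\to\bar\omega$ needs the closedness of $\Omega$, and not just the attainment of the infimum in (1.1).

**Example 3.1.** In $\mathbb R^2$, take $v=(0,1)$, $\bar x=(0,0)$ and the nonclosed target $\Omega=\{(0,2)\}\cup\{(1/k,1):k=1,2,\dots\}$. Every finite infimum in (1.1) is attained. The point $\bar\omega=(0,2)$ is isolated in $\Omega$, so the right side of (1.2) is $H\neq\emptyset$. But $T(\bar x)=2$ and $T(1/k,0)=1$, so $\widehat\partial T(\bar x)=\emptyset$.

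We finish with the Hölder version, which is stated without proof in [7, Remark 3.2(i)].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for every $s>0$, formulas (3.1) and (3.2) hold with $\partial_s$ and $N_s$ in place of $\widehat\partial$ and $\widehat N$.*

*Proof.* The proof of Proposition 3.1 and the deduction of (3.2) from (3.1) apply unchanged. It remains to show that each $x^*\in H\cap N_s(\bar\omega;\Omega)$ belongs to $\partial_sT(\bar x)$. Let $\sigma$ be a constant for $x^*$ as in the definition of $N_s$.

We must bound $e:=r+\langle x^*,h\rangle-T(\bar x+h)$ from above for small $h$, and we may suppose that $e>0$. Theorem 3.1 gives $x^*\in\widehat\partial T(\bar x)$, so $e\le\|h\|$ when $h$ is small. As in (3.3), the point $\omega:=\bar x+h+T(\bar x+h)v\in\Omega$ satisfies $\omega-\bar\omega=h+\langle x^*,h\rangle v-ev$. Hence $\|\omega-\bar\omega\|\le M\|h\|$ with $M:=1+\|x^*\|\|v\|+\|v\|$. For all sufficiently small such $h$,

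$$e=\langle x^*,\omega-\bar\omega\rangle\le\sigma\|\omega-\bar\omega\|^{1+s}\le\sigma M^{1+s}\|h\|^{1+s}.$$

Therefore $x^*\in\partial_sT(\bar x)$. □
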